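# Can Goal Relabeling Make Exploration with Neural Networks Tractable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal relabeling is usually combined with a neural network critic. Exploration with such critics is intractable in general: with a single goal, one ReLU unit on $d$ inputs already forces $2^{\Omega(d)}$ episodes. We prove that relabeling removes this barrier for a broad family of ReLU networks with all weights unknown. Each layer receives at least two goal coordinates of its own, the goal can switch every unit, and the units of a layer have separated goal directions. With one hidden layer, the architecture is the usual critic on the concatenated input. Our main theorem shows that the largest disagreement over goals between two such networks is equivalent to a seminorm of the state-action input. In deterministic environments, realizability then gives at most $H(d+1)$ suboptimal episodes for horizon $H$, at every depth and width. In stochastic environments with Bellman completeness, a new algorithm, `DROP`, has $\sqrt T$ regret with a polynomial prefactor at every fixed depth. Without either condition on the units, no algorithm is polynomial. In particular, two goal coordinates suffice for one hidden layer, and one does not.

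## 1. Introduction

An agent that misses its goal can still learn from the attempt by evaluating it against other goals (Kaelbling, 1993; Andrychowicz et al., 2017). In practice, the relabeled data train a neural network that takes the state, the action and the goal as input (Schaul et al., 2015).

Zheng et al. (2024) gave a theoretical account of this technique. They introduced the goal-conditioned Bellman-Eluder (GOAL-BE) dimension, bounded the sample complexity of their algorithm `GOALIVE` by it, and constructed a deterministic bit-string problem in which relabeling reduces it exponentially. Their work leaves open whether such a reduction occurs for neural critics. Without relabeling, the picture is negative: a single ReLU unit has exponential eluder dimension and exponential sample complexity (Dong et al., 2021; Li et al., 2022).

We ask three questions. Does relabeling make neural critics efficiently explorable? Which properties of the goals are responsible? Which relabeling rule realizes the gain under noise? Our answers are as follows.

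- For the first question, Theorem 3.2 shows that **after maximizing over goals, the difference between two ReLU networks behaves like a seminorm of the input**. This holds under two conditions on how the goal enters the network. It yields at most $H(d+1)$ suboptimal episodes in deterministic environments (Theorem 3.3) and a **polynomial goal-conditioned eluder dimension at every fixed depth** (Theorem 5.3).
- For the second question, Theorem 3.4 shows that **neither relabeling nor either of the two conditions can be dropped**. With a scalar goal, every algorithm may need $2^{\Omega(d^{1/3})}$ episodes, even though the goal can switch every unit.
- For the third question, we propose `DROP`, which relabels each transition with the goal on which two competing critics disagree most. **It achieves $\sqrt T$ regret against the globally optimal policy with neural critics** (Corollary 5.5). It also solves problems on which `GOALIVE` needs exponentially many iterations (Lemma 4.1).

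### 1.1. Related Work

The eluder dimension of Russo & Van Roy (2013) underlies many guarantees for general function approximation (Wen & Van Roy, 2013; Jin et al., 2021). Positive results for neural networks avoid the ReLU lower bound by working in the kernel regime (Yang et al., 2020), by assuming a generative model or polynomial activations (Huang et al., 2021), or by seeking local optima (Dong et al., 2021). We use online trajectories and seek the global optimum. Our extra resource is the goal-conditioned structure of Zheng et al. (2024).

Other theory for goal-conditioned reinforcement learning (RL) treats offline data (Zhu & Zhang, 2023) or the recovery of dynamics from values (Letcher et al., 2026). We know of no earlier polynomial exploration guarantee for ReLU critics that is obtained from relabeling.

We borrow several ideas. Locating units by their kinks is standard in network extraction (Rolnick & Kording, 2020; Carlini et al., 2020; Chen et al., 2021). There the whole input can be queried, whereas here only the goal can be varied. Our algorithm combines the optimism of `GOLF` (Jin et al., 2021) with pairwise tests (Birgé, 1983; Xie & Jiang, 2021). Zhang et al. (2020) used value disagreement to choose training goals. Lemma C.1 combines the pigeonhole bound for dissociated sets (Tao & Vu, 2006) with the binning argument of Russo & Van Roy (2013).

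**Notations.** We write $\sigma(y)=\max\{y,0\}$ and use $\|\cdot\|$ for the Euclidean norm. The letter $C$ denotes absolute constants.

## 2. Preliminary

An episodic MDP has states $\mathcal S$, actions $\mathcal A$, goals $\mathcal G$ and horizon $H$. The rewards $r_h(s,a,g)\in[0,1]$ are known. The transitions are unknown and do not depend on the goal. We write $z=(s,a)$, and $x=\phi(z)\in[-1,1]^d$ for a known encoding of $z$. The Bellman operator is
$$\mathcal T_hf(z,g)=r_h(z,g)+\mathbb E\big[\max_{a'}f(s_{h+1},a',g)\mid z_h=z\big],$$
so that $Q_h^*=\mathcal T_hQ^*_{h+1}$ with $Q^*_{H+1}=0$. We assume measurability throughout, and that the maxima used by the algorithms are attained.

Episode $t$ begins with a state $s_1^t$ and a target goal $g^t$, both of which may depend on the past. The learner plays a policy $\pi^t$, and
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big[V_1^*(s_1^t,g^t)-V_1^{\pi^t}(s_1^t,g^t)\big].$$

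The learner has classes $\mathcal F_h$ of functions from $\mathcal S\times\mathcal A\times\mathcal G$ to $[0,H-h+1]$, with $\mathcal F_{H+1}=\{0\}$. For a fixed target $g^*$, an algorithm works *without relabeling* if it sees a state $s$ at step $h$ only through the values $f(s,a,g^*)$ for $f\in\mathcal F_h$ and $a\in\mathcal A$. This follows Zheng et al. (2024), who adapted it from Sun et al. (2019).

**Assumption 2.1 (Realizability).** $Q_h^*\in\mathcal F_h$ for all $h$.

**Assumption 2.2 ($\epsilon_0$-Completeness).** For all $h$ and $f\in\mathcal F_{h+1}$, some $q\in\mathcal F_h$ satisfies $\|q-\mathcal T_hf\|_\infty\le\epsilon_0$.

The *discrepancy* of two functions $f,f'$ is
$$e(z)=\sup_{g\in\mathcal G}|f(z,g)-f'(z,g)|.$$

**Definition 2.3 (Goal-conditioned Eluder Dimension).** $\dim_{\mathcal G}(\mathcal F_h,\epsilon)$ is the largest length of a sequence $z_1,\dots,z_n$ with the following property for some $\epsilon'\ge\epsilon$. For each $t$, the discrepancy of some pair in $\mathcal F_h$ satisfies $\sum_{i<t}e(z_i)^2\le\epsilon'^2$ and $e(z_t)>\epsilon'$.

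With one goal, this is the eluder dimension. Under exact completeness, its maximum over $h$ bounds the GOAL-BE dimension with respect to point masses, for every target goal.

## 3. Exposing Hidden Units with Relabeled Goals

We describe the networks in §3.1 and compare learning with and without relabeling in §3.2.

### 3.1. Goal-conditioned ReLU Networks

A goal is a tuple $g=(g_1,\dots,g_D)$. Each block ranges independently over the ball of radius $4$ in $\mathbb R^k$, where $k\ge2$.

**Definition 3.1 (Admissible Network).** A network has $D$ layers of at most $m$ units. A *readout of depth $\ell$* is an affine function of $x$, the blocks $g_1,\dots,g_\ell$, and the outputs of layers $1,\dots,\ell$. Unit $j$ of layer $\ell$ outputs
$$\sigma(u_{\ell,j}\cdot g_\ell+t_{\ell,j}),$$
where $\|u_{\ell,j}\|=1$ and $t_{\ell,j}$ is a readout of depth $\ell-1$. The network outputs a readout of depth $D$. The coefficients of these readouts have absolute value at most $B\ge1$. For $\Delta\in(0,\pi/2]$, the network is *admissible* if:

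- **(a) Switchability.** $|t_{\ell,j}|\le1$ for every unit and every $(z,g)$.
- **(b) Separation.** Within each layer, the lines spanned by the $u_{\ell,j}$ make pairwise angles of at least $\Delta$.

A *neural class* is any set of admissible networks with common parameters $(D,m,k,\Delta,B)$. We also allow any singleton, such as $\mathcal F_H=\{r_H\}$.

For $D=1$, the network is $\sum_ja_j\sigma(w_j\cdot x+u_j\cdot g+b_j)$ plus an affine term. Condition (a) lets the goal turn each unit on and off. For $k=2$, independent uniform directions satisfy (b) with probability at least $1-Dm^2\Delta$. None of the weights is known to the learner, including the goal weights.

At $g=0$ we recover an arbitrary depth-$D$ ReLU network in $x$ with bounded weights and pre-activations. Up to scaling, the two conditions therefore restrict only how the value extends to other goals.

### 3.2. Sample Efficiency with and without Relabeling

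Our main structural result is the following.

**Theorem 3.2 (Relabeling Linearizes the Discrepancy).** *Let $K=Cm^5k/\Delta^2$. For any two admissible networks with discrepancy $e$, there is a seminorm $\lambda$ on $\mathbb R^{d+1}$ such that*
$$e(z)\le\lambda(\phi(z),1)\le K^De(z)\qquad\text{for all }z.$$
*Moreover, $\lambda(v,0)\le2dB(3mB)^D\|v\|_\infty$ for all $v\in\mathbb R^d$.*

The proof is in Appendix A. In particular, two networks that agree at some inputs for all goals also agree on the affine hull of those inputs. This already settles the deterministic case.

**Theorem 3.3 (Deterministic Environments).** *Suppose that the transitions are deterministic, each $\mathcal F_h$ is a neural class, and Assumption 2.1 holds. There is an algorithm that acts optimally in all but at most $H(d+1)$ episodes, for every sequence of initial states and goals.*

This bound does not depend on $D$, $m$, $k$, $\Delta$ or $B$. The next result shows that each ingredient is needed.

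**Theorem 3.4 (Lower Bounds).** *Let $d$ be large. In each case below, there is a family of $M$ deterministic MDPs with $H=2$ and a fixed target goal. The class $\mathcal F_1$ consists of one-layer networks, $\mathcal F_2=\{r_2\}$, and realizability and exact completeness hold. On a uniformly drawn member, $\mathbb E\,\mathrm{Reg}(T)\ge\alpha T/2$ for all $T\le M/2$.*

| Case | Networks | Algorithms | $M$ | $\alpha$ |
|---|---|---|---|---|
| (i) | admissible, $m=1$, $k=2$ | without relabeling | $\lfloor e^{d/16}\rfloor$ | $1/10$ |
| (ii) | $m=1$, $k=2$, bound in (a) raised to $6$ | all | $\lfloor e^{d/16}\rfloor$ | $1/10$ |
| (iii) | $m=O(d^2)$, $k=1$, (a) holds, (b) dropped | all | $e^{\Omega(d^{1/3})}$ | $\Omega(d^{-4})$ |

Both theorems are proved in Appendix B. Cases (i) and (ii) adapt the packing construction of Dong et al. (2021). On the family in case (i), relabeling reduces the number of suboptimal episodes from exponential to at most $2(d+1)$.

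**Interpretation.** A unit that is inactive at the target goal reveals only an inequality about its weights. Exponentially many such inequalities may be needed to locate them. As the goal varies, the same unit leaves a kink in the value function. The position of the kink measures the unit's input, and its orientation identifies the unit. With a scalar goal, all kinks are parallel, and different units can cancel in a pattern that changes with $x$. Case (iii) exploits these cancellations.

## 4. Algorithm: Disagreement Relabeling with Optimistic Planning

To use Theorem 3.2 under noise, we must control the discrepancy at individual state-action pairs. Choosing the goal with the largest observed temporal-difference error does not achieve this, because that choice also selects for noise in the next state. We instead let two competing critics choose the goal.

Fix finite subsets $\widehat{\mathcal F}_h\subset\mathcal F_h$, with $\widehat{\mathcal F}_{H+1}=\{0\}$. For $p,q\in\widehat{\mathcal F}_h$, choose
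$$g^{p,q}(z)=g^{q,p}(z)\in\operatorname*{argmax}_{g}|p(z,g)-q(z,g)|.$$
Given $\bar f\in\widehat{\mathcal F}_{h+1}$, relabel step $h$ of episode $i$ with the goal and target
$$\tilde g_i=g^{p,q}(z_h^i),\qquad y_i=r_h(z_h^i,\tilde g_i)+\max_a\bar f(s_{h+1}^i,a,\tilde g_i).$$
The excess loss of $p$ against $q$ is
$$S_h^t(p,q,\bar f)=\sum_{i<t}\Big[\big(p(z_h^i,\tilde g_i)-y_i\big)^2-\big(q(z_h^i,\tilde g_i)-y_i\big)^2\Big].$$

**Algorithm 1: Disagreement Relabeling with Optimistic Planning (`DROP`).** Given a threshold $\beta$, repeat the following for $t=1,\dots,T$.

1. Let $\mathcal B^t$ contain every $f\in\prod_h\widehat{\mathcal F}_h$ such that $S_h^t(f_h,q,f_{h+1})\le\beta$ for all $h$ and all $q\in\widehat{\mathcal F}_h$.
2. Choose $f^t\in\mathcal B^t$ maximizing $\max_af_1(s_1^t,a,g^t)$. If $\mathcal B^t$ is empty, choose any hypothesis.
3. Run the greedy policy of $f^t$ for the goal $g^t$ once, and store the trajectory.

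**Connection with `GOALIVE`.** Zheng et al. (2024) avoid selecting for noise by averaging over many trajectories before maximizing over goals. A whole batch is then tested at the same goal. In `DROP`, the goal varies with $(s_h,a_h)$ but does not depend on $s_{h+1}$, so the noise stays centered. This difference can be worth an exponential factor.

**Lemma 4.1 (Averaging Can Erase the Gain).** *For every $n$, there is a realizable and complete family with $H=3$ and $2^n$ hypotheses that has the following properties.*

- *Its GOAL-BE dimension over greedy roll-in distributions is at least $2^n-1$ for $\epsilon<1/2$.*
- *`GOALIVE`, with exact expectations, small thresholds and a fixed tie-breaking order, takes at least $2^{n-1}$ iterations on average.*
- *`DROP` has regret $\widetilde O(n^{3/2}\sqrt T)$.*

The proof is in Appendix B.3.

## 5. Analysis of `DROP`

We first isolate the property that makes exploration efficient, and then bound the regret.

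### 5.1. Complexity Measure: Subadditivity of the Discrepancy

**Definition 5.1 (Subadditive Class).** Let $\kappa,L\ge1$. A class is *$(\kappa,L)$-subadditive* if the discrepancy of any two members satisfies
$$e(z)\le\kappa\sum_i|c_i|\,e(z_i)+L\Big\|\phi(z)-\sum_ic_i\phi(z_i)\Big\|_\infty$$
for all $z,z_1,\dots,z_n$ and all $c\in\{-1,0,1\}^n$ with $\sum_ic_i=1$.

Using only integer coefficients lets us cover a second family. Let $\mathcal G$ be an abelian group with a translation-invariant metric. Let $\Gamma\subset\mathbb R^d$ be the group generated by the inputs, with the norm $\|\cdot\|_\infty$. An *offset critic* has the form $\Psi(g-Wx)$, where $W:\Gamma\to\mathcal G$ is an $L_1$-Lipschitz homomorphism and $\Psi$ is any $L_2$-Lipschitz function, with $L_1,L_2\ge1$.

The example of Zheng et al. (2024) has this form over $\mathbb F_2^d$. So does any Lipschitz feed-forward network on $\mathcal G=\mathbb R^k$ whose first layer has goal weights of full row rank.

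**Lemma 5.2 (Two Subadditive Families).** *Every neural class is $(K^D,\,2dB(3mB)^D)$-subadditive. Every class of offset critics is $(1,\,2L_1L_2)$-subadditive.*

**Theorem 5.3 (Polynomial Dimension).** *If $\mathcal F_h$ is $(\kappa,L)$-subadditive and $\epsilon\in(0,1]$, then*
$$\dim_{\mathcal G}(\mathcal F_h,\epsilon)\le C\kappa^2d^2\log^2(4dL/\epsilon).$$

Both statements are proved in Appendix C. For neural classes of fixed depth, the bound is polynomial in $d$, $m$, $k$, $1/\Delta$ and $\log(B/\epsilon)$. At a single goal, the eluder dimension is exponential in $d$ already for $m=D=1$ (Dong et al., 2021; Li et al., 2022).

### 5.2. Regret of `DROP`

Let $\widehat{\mathcal F}_h\subset\mathcal F_h$ be a finite $(1/T)$-net in the supremum norm. Set $\mathcal N=\max_h|\widehat{\mathcal F}_h|$ and
$$\eta=\epsilon_0+1/T,\qquad\iota=\log(2H\mathcal N^2/\delta),\qquad\beta=4T\eta^2+2H^2\iota.$$

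**Theorem 5.4 (Regret).** *Suppose that Assumption 2.2 holds and every $\mathcal F_h$ is $(\kappa,L)$-subadditive. With probability at least $1-\delta$, `DROP` satisfies*
$$\mathrm{Reg}(T)\le C\kappa dH\log(2dLT)\,\big(H\sqrt{T\iota}+\epsilon_0T\big).$$

**Corollary 5.5 (Neural Critics).** *Suppose that Assumption 2.2 holds and each $\mathcal F_h$ is a neural class. Let $P=O(mD(d+kD+mD))$ be the number of parameters. With probability at least $1-\delta$,*
$$\mathrm{Reg}(T)=\widetilde O\Big(\big(Cm^5k/\Delta^2\big)^D\,dH\,\big(H\sqrt{PT}+\epsilon_0T\big)\Big),$$
*where $\widetilde O$ hides logarithms and powers of $D$.*

The proofs are in Appendix D. Suppose that $\epsilon_0=0$ and that the initial state and target are fixed. Then the uniform mixture of the played policies is $\epsilon$-optimal after $\widetilde O(K^{2D}d^2H^4P/\epsilon^2)$ episodes. By Theorem 3.4(i), no algorithm without relabeling has such a guarantee.

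**Comparison with Zheng et al. (2024).** Their guarantee needs only realizability, but it scales with a dimension that was not known to be small for neural classes. Corollary 5.5 is stated in terms of the architecture. It also bounds regret and has no separate covering term for the goals. In exchange, we assume completeness in stochastic environments. Some assumption beyond realizability is to be expected, because neural classes include linear functions, for which realizability alone is insufficient (Weisz et al., 2021).

**Limitations.** The guarantees are statistical, and `DROP` is not computationally efficient. The stochastic bound is exponential in the depth, and its exponents are not optimized. We do not cover general deep networks in which the goal enters only a first layer that is wider than the goal dimension.

# Appendix

## A. Proof of Theorem 3.2

We compare two single layers in §A.1 and induct on the depth in §A.2.

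### A.1. Comparing Two Layers

On the ball of radius $4$ in $\mathbb R^k$, consider
$$F(g)=t_0+u_0\cdot g+\sum_{j\ge1}a_j\,|u_j\cdot g+t_j|,$$
with at most $m$ units. For $j\ge1$, assume that $\|u_j\|=1$, that $|t_j|\le1$, and that separation holds. The other coefficients are arbitrary. Let $F'$ be a second such function, and put $\bar e=\sup_g|F(g)-F'(g)|$.

Pair a unit of $F$ with a unit of $F'$ when their lines make an angle smaller than $\Delta/2$. By separation, each unit has at most one partner. Replacing $(u',t')$ by $(-u',-t')$ if necessary, we may assume $u\cdot u'\ge0$ in each pair. Give each unpaired unit a dummy partner with the same $(u,t)$ and coefficient zero.

Index the pairs by $j=1,\dots,J$, where $J\le2m$, and define
$$\omega_j=\max\{|a_j|,|a_j'|\},\qquad\gamma_j=5|a_j-a_j'|+4\omega_j\|u_j-u_j'\|.$$
Also let $\omega_0=1$ and $\gamma_0=4\|u_0-u_0'\|$. The pairing, the signs and the numbers $\omega_j,\gamma_j$ do not depend on the offsets $t_j,t'_j$.

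**Lemma A.1.** *There are constants $K_0,\dots,K_J$, independent of the offsets and with sum at most $K$, such that*
$$\bar e\le\sum_{j=0}^J\big(\gamma_j+\omega_j|t_j-t_j'|\big)\qquad\text{and}\qquad\gamma_j+\omega_j|t_j-t_j'|\le K_j\bar e\quad\text{for all }j.$$

*Proof.* Fix a pair $j\ge1$ and drop its index. By symmetry, assume that $|a|\ge|a'|$ and that $(u,t,a)$ is not a dummy. The contribution of the pair to $F-F'$ is
$$\chi(g)=a|u\cdot g+t|-a'|u'\cdot g+t'|.$$
Let $\nu=\Delta/(256m^2\sqrt k)$.

**Step 1: isolating the pair.** Outside this pair there are at most $2m-1$ units that are not dummies. Each has a direction $\tilde u$ whose projection on $u^\perp$ has length at least $\sin(\Delta/2)\ge\Delta/4$.

Let $\zeta$ be a standard Gaussian vector in $u^\perp$. Each event $|\tilde u\cdot\zeta|<\Delta/(32m)$ has probability at most $1/(8m)$. The event $\|\zeta\|>2\sqrt k$ has probability at most $1/4$. Hence some unit vector $v\perp u$ satisfies $|\tilde u\cdot v|\ge\Delta/(64m\sqrt k)$ for all these units.

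Take any $g_0$ with $u\cdot g_0+t=0$ and $\|g_0\|\le2$, and any $\varrho\in(0,1]$. Along the line $g_0+sv$, each of the other pre-activations has exactly one zero. Some $s\in[0,\varrho]$ is at distance at least $\varrho/(4m)$ from all these zeros. At $\bar g=g_0+sv$, we still have $u\cdot\bar g+t=0$, while every other pre-activation has absolute value at least $\nu\varrho$.

Consider the second difference
$$\partial^2\psi=\psi(\bar g+\nu\varrho u)+\psi(\bar g-\nu\varrho u)-2\psi(\bar g).$$
Its three points lie within $2\varrho$ of $g_0$, and hence in the ball of radius $4$. It annihilates the affine terms and all other units. Therefore
$$|\partial^2\chi|\le4\bar e,\qquad\partial^2|u\cdot g+t|=2\nu\varrho.\tag{1}$$

**Step 2: the two kinks are close.** For $g_0$ as above, let $s_0=|u'\cdot g_0+t'|\le3$. If $s_0>0$, take $\varrho=s_0/3$. The partner's pre-activation then has one sign at all three points, so (1) gives $2|a|\nu s_0/3\le4\bar e$. In all cases,
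$$|a|\,|u'\cdot g_0+t'|\le6\bar e/\nu.\tag{2}$$

Write $u'=u\cos\theta+n\sin\theta$, where $n\perp u$ is a unit vector and $\theta\in[0,\pi/2]$. Applying (2) at $g_0=-tu$ and at $g_0=-tu+n$ gives
$$|a|\,|t'-t\cos\theta|\le6\bar e/\nu,\qquad|a|\sin\theta\le12\bar e/\nu.$$
Since $\|u-u'\|\le\sqrt2\sin\theta$ and $1-\cos\theta\le\sin\theta$, we obtain $|a|\|u-u'\|\le17\bar e/\nu$ and $|a||t-t'|\le18\bar e/\nu$. Thus, throughout the ball,
$$\Big|\chi(g)-(a-a')|u\cdot g+t|\Big|\le|a|\big(4\|u-u'\|+|t-t'|\big)\le86\bar e/\nu.\tag{3}$$

**Step 3: the two coefficients are close.** Apply (1) with $g_0=-tu$ and $\varrho=1$. By (3),
$$2\nu|a-a'|\le4\bar e+344\bar e/\nu,$$
so $|a-a'|\le174\bar e/\nu^2$. Since $|u\cdot g+t|\le5$ on the ball, (3) now gives, for every $j\ge1$,
$$\sup_g|\chi_j(g)|\le\gamma_j+\omega_j|t_j-t_j'|\le956\bar e/\nu^2.$$

**Step 4: the affine term.** The function $F-F'-\sum_{j\ge1}\chi_j$ is affine. Its supremum norm equals $\gamma_0+|t_0-t_0'|$, and it is at most $(1+1912m/\nu^2)\bar e$ by Step 3. This proves the second claim, with $\sum_jK_j\le4000m/\nu^2=K$. The first claim follows by adding the supremum norms of all the terms. ∎

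### A.2. Induction on the Depth

Fix two admissible networks. We prove the following statement for $\ell=0,\dots,D$. Let $F$ and $F'$ be readouts of depth $\ell$ from the two networks, with coefficients bounded by some $A$ and with discrepancy $e$. Then there is a seminorm $\lambda$ such that
$$e(z)\le\lambda(x,1)\le K^\ell e(z),\qquad\lambda(v,0)\le2dA(3mB)^\ell\|v\|_\infty.$$
The theorem is the case $\ell=D$ and $A=B$.

For $\ell=0$, we have $F-F'=w\cdot x+b$, and we take $\lambda(x,\tau)=|w\cdot x+b\tau|$.

For $\ell\ge1$, substitute $\sigma(y)=(y+|y|)/2$ in layer $\ell$. As functions of $g_\ell$, both readouts take the form in §A.1, with $|a_j|,|a_j'|\le A/2$. Only the offsets depend on $(z,g_1,\dots,g_{\ell-1})$, and they are readouts of depth $\ell-1$. Their coefficients are bounded by $B$ for $j\ge1$ and by $2mBA$ for $j=0$.

Let $e_j$ be the discrepancy of $t_j$ and $t_j'$, and let $\lambda_j$ be the seminorm given by induction. For a pair with a dummy, $e_j=0$ and we take $\lambda_j=0$. Apply Lemma A.1 at each $(z,g_1,\dots,g_{\ell-1})$ and take suprema over these goal blocks. This gives
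$$e(z)\le\sum_j\big(\gamma_j+\omega_je_j(z)\big),\qquad\gamma_j+\omega_je_j(z)\le K_je(z).$$
Define the seminorm
$$\lambda(x,\tau)=\sum_j\big(\gamma_j|\tau|+\omega_j\lambda_j(x,\tau)\big).$$
Then $e(z)\le\lambda(x,1)\le K^{\ell-1}\sum_jK_je(z)\le K^\ell e(z)$. At most $m$ pairs contain no dummy, so
$$\lambda(v,0)\le2d(3mB)^{\ell-1}\big(2mBA+mAB/2\big)\|v\|_\infty\le2dA(3mB)^\ell\|v\|_\infty.\qquad∎$$

## B. Proofs of the Remaining Results in §3 and §4

### B.1. Proof of Theorem 3.3

We use the known/unknown scheme of Li et al. (2008). For each $h$, keep a list of pairs $z$, each stored with the exact function $Q_h^*(z,\cdot)$. The lists start empty. Let $f_h\in\mathcal F_h$ fit list $h$ at all goals. Such a function exists by realizability.

Call $z$ *known* at step $h$ if $\phi(z)$ lies in the affine hull of the listed inputs. The seminorm that Theorem 3.2 gives for $f_h$ and $Q_h^*$ vanishes at each listed $(x_i,1)$, and hence on their span. So $f_h(z,\cdot)=Q_h^*(z,\cdot)$ at every known $z$. For a singleton class this is immediate.

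At each state, play an unknown action if there is one. Otherwise act greedily with respect to $f_h$ at the target goal. An episode without unknown actions is optimal.

In any other episode, let $h$ be the last step with an unknown action. Either $h=H$ or every action at $s_{h+1}$ is known. By determinism,
$$Q_h^*(z_h,g)=r_h(z_h,g)+\max_af_{h+1}(s_{h+1},a,g)\qquad\text{for every }g.$$
Add $z_h$ and this function to list $h$. The inputs in each list remain affinely independent, so there are at most $H(d+1)$ additions. ∎

### B.2. Proof of Theorem 3.4

For $0<R<d$, two independent uniform vectors in $\{\pm1\}^d$ satisfy $|x\cdot x'|>R$ with probability at most $2e^{-R^2/(2d)}$. A union bound gives a set of $M=\lfloor e^{R^2/(4d)}\rfloor$ such vectors with pairwise inner products at most $R$ in absolute value.

These vectors serve as the actions, their encodings, and the indices $w$ of the MDPs. The initial state is fixed and $r_1=0$. We take $\mathcal F_1=\{f_w\}$, where $f_w$ is $Q_1^*$ in MDP $w$. Realizability and completeness then hold.

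In each case below, action $w$ beats every other action by at least $\alpha$ at the target goal. All other actions produce the same observation, whatever $w$ is. Fix the random seed of the algorithm. Until it plays $w$, it follows a fixed sequence of actions. The probability of playing $w$ in episode $t$ is therefore at most $t/M\le1/2$, which gives the regret bound.

**Case (i).** Take $R=d/2$, and let $g^{(1)}$ denote the first goal coordinate. Action $x$ leads to the state $y=w\cdot x/d$, with reward $\sigma(y-g^{(1)})/5$. Then $f_w=\sigma(w\cdot x/d-g^{(1)})/5$ is admissible. At the target $(1/2,0)$, the reward is $1/10$ if $x=w$ and zero otherwise. Without relabeling, this is all that the algorithm sees of the final state.

**Case (ii).** Take $R=d/2$ and $f_w=\sigma(w\cdot x/d-g^{(1)}-9/2)/5$. This function vanishes at every goal when $x\ne w$. Send all such actions to one state with zero reward. Send action $w$ to a state with reward $\sigma(-g^{(1)}-7/2)/5$. The target is $(-4,0)$.

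**Case (iii).** Take $R=\lfloor d^{2/3}\rfloor$ and expand the Laurent polynomial
$$\Phi(Z,Y)=2^{-(2R+1)}\prod_{j=-R}^R(Y-Z^j)=\sum_{b,n}a_{b,n}Z^bY^n.$$
Here $|b|\le R^2$, $0\le n\le2R+1$ and $\sum|a_{b,n}|\le1$. There are $O(R^3)=O(d^2)$ terms. Put $\Lambda=R^2+(2R+1)d$, and for $g\in[-4,4]$ define
$$f_w(x,g)=\frac12+\frac1{10}\sum_{b,n}a_{b,n}\Big|g-\frac{b+n\,(w\cdot x)}{\Lambda}\Big|.$$
Since $|y|=2\sigma(y)-y$, this is a one-layer network. It satisfies (a) and takes values in $[0,1]$.

In the sum, the total coefficient of $|g-p/\Lambda|$ is the coefficient of $Z^p$ in $\Phi(Z,Z^{w\cdot x})$. If $x\ne w$, then $w\cdot x$ is an integer in $[-R,R]$, so this polynomial is zero. Hence $f_w(x,\cdot)\equiv1/2$.

If $x=w$, write $\Phi(Z,Z^d)=\sum_{|p|\le\Lambda}c_pZ^p$ and evaluate at $Z=e^{\mathrm i\pi/d}$. Using $\cos y\ge e^{-y^2}$ for $|y|\le1$, and $\sum_{|j|\le R}j^2\le2R^3\le2d^2$, we get
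$$\sum_p|c_p|\ge\prod_{j=-R}^R\cos\frac{\pi j}{2d}\ge e^{-5}.$$
So some $|c_p|$ is at least $e^{-5}/(2\Lambda+1)$. The second difference of $f_w(w,\cdot)$ at $p/\Lambda$ with step $1/\Lambda$ equals $c_p/(5\Lambda)$. Therefore
$$|f_w(w,g^*)-1/2|=\Omega(\Lambda^{-2})=\Omega(d^{-4})$$
for some $g^*$. Negate all the $a_{b,n}$ if necessary to make this difference positive.

The function $f_w(w,\cdot)$ does not depend on $w$, so it can serve as a known reward. Send action $w$ to a state with this reward. Send every other action to one state with constant reward $1/2$. ∎

### B.3. Proof of Lemma 4.1

Let the actions and goals be the elements of the field $\mathbb F_{2^n}$. The first step leads to a uniform state $c\in\mathbb F_{2^n}$. At the second step, action $a$ leads to $w^*c+a$, where $w^*$ is unknown. The only nonzero reward is $r_3(s,a,g)=\mathbb 1\{s=g\}$. Take $\mathcal F_1=\{1\}$, $\mathcal F_3=\{r_3\}$ and
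$$\mathcal F_2=\{f^w:w\in\mathbb F_{2^n}\},\qquad f^w(c,a,g)=\mathbb 1\{g=wc+a\}.$$
These classes are realizable and complete. The Bellman residual of hypothesis $w$ is $f^w-f^{w^*}$ at step two and zero elsewhere.

The greedy policy of hypothesis $w'$ plays $a=g^*-w'c$. Under this policy, $wc+a=g^*+(w-w')c$ is uniform whenever $w\ne w'$. Suppose $w'\ne w^*$. Every hypothesis $w\ne w'$ then has average residual zero at every goal, while $w'$ has average residual $1-2^{-n}$ at $g^*$.

The $2^n-1$ incorrect policies therefore give an independent sequence of roll-in distributions. Also, each iteration of `GOALIVE` removes only the hypothesis that it plays. All hypotheses predict the initial value $1$, so for uniform $w^*$ it needs $(2^n+1)/2$ iterations on average.

Finally, encode $(c,a)$ by its $2n$ bits and give $\mathcal G$ the discrete metric. Each $f^w$ is then an offset critic with $L_1=L_2=1$. Lemma 5.2 and Theorem 5.4, with $\mathcal N=2^n$, give the regret bound. ∎

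## C. Proofs of the Results in §5.1

### C.1. Proof of Lemma 5.2

Write $x_i=\phi(z_i)$ and $v=x-\sum_ic_ix_i$. Since $\sum_ic_i=1$,
$$(x,1)=\sum_ic_i(x_i,1)+(v,0).$$
For neural classes, apply the seminorm of Theorem 3.2 to this identity.

For offset critics $\Psi(g-Wx)$ and $\Psi'(g-W'x)$, put $E=W-W'$. Translating $g$ gives
$$e(z)=\sup_g|\Psi(g)-\Psi'(g+Ex)|.$$
For $y\in\Gamma$, define $[y]=\sup_g|\Psi'(g+Ey)-\Psi'(g)|$. Then $[y+y']\le[y]+[y']$ and $[y]\le2L_1L_2\|y\|_\infty$. The triangle inequality also gives
$$[x_i-x_j]\le e(z_i)+e(z_j),\qquad e(z)\le e(z_i)+[x-x_i].$$
Choose $i_0$ with $c_{i_0}=1$. Match the remaining indices with coefficient $1$ to those with coefficient $-1$. Then $x-x_{i_0}=v+\sum(x_i-x_j)$, summed over the matched pairs. The inequalities above prove the claim. ∎

### C.2. Proof of Theorem 5.3

For $\rho\in(0,1]$, let $d_\rho$ be the least positive integer $n$ with $2^n>(n+1)(2n/\rho+1)^d$. Then $d_\rho\le Cd\log(2d/\rho)$.

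**Lemma C.1.** *For any sequence $z_1,z_2,\dots$, there are integers $j_t\ge0$ such that each value is taken fewer than $d_\rho$ times and the following holds. Whenever $j_t\ge1$, every discrepancy $e$ of a $(\kappa,L)$-subadditive class satisfies*
$$e(z_t)\le L\rho+\kappa\Big(\frac{d_\rho}{j_t}\sum_{i<t}e(z_i)^2\Big)^{1/2}.$$

*Proof.* Say that an index set $I$ *generates* $t$ if $\|x_t-\sum_{i\in I}c_ix_i\|_\infty\le\rho$ for some $c\in\{-1,0,1\}^I$ with sum $1$. Start with empty bins $I_0,I_1,\dots$. Place each $t$ in turn into the first bin that does not generate it, and let $j_t$ be the index of that bin.

Suppose that a bin holds $n=d_\rho$ indices. The $2^n$ subset sums of their inputs lie in $[-n,n]^d$, which is covered by $(2n/\rho+1)^d$ cubes of side $\rho$. So two distinct subsets of equal size have sums in the same cube. Delete their common elements. The largest remaining index is then generated by earlier members of its bin, a contradiction.

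Now $t$ is generated by $j_t$ disjoint sets of earlier indices, which have at most $j_td_\rho$ elements in total. Apply Definition 5.1 to each set, average the inequalities, and use the Cauchy–Schwarz inequality. ∎

Take a sequence as in Definition 2.3 and set $\rho=\epsilon/(2L)$. If $j_t\ge1$, Lemma C.1 gives $\epsilon'<\epsilon'/2+\kappa\epsilon'\sqrt{d_\rho/j_t}$, so $j_t<4\kappa^2d_\rho$. The sequence therefore has length at most $d_\rho(4\kappa^2d_\rho+1)\le5\kappa^2d_\rho^2$. ∎

## D. Proofs of Theorem 5.4 and Corollary 5.5

For each $\bar f\in\widehat{\mathcal F}_{h+1}$, fix $\bar f^\sharp\in\widehat{\mathcal F}_h$ with $\|\bar f^\sharp-\mathcal T_h\bar f\|_\infty\le\eta$. It exists by completeness and the choice of the net.

**Concentration.** Fix $h$, $p$ and $\bar f$, and let $q=\bar f^\sharp$. With $\tilde g_i$ and $y_i$ as in §4, put
$$X_i=(p-q)(z_h^i,\tilde g_i),\qquad b_i=(q-\mathcal T_h\bar f)(z_h^i,\tilde g_i),\qquad\xi_i=y_i-\mathcal T_h\bar f(z_h^i,\tilde g_i).$$
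Then $|X_i|$ is the discrepancy of $p$ and $q$ at $z_h^i$, and
$$S_h^t(p,q,\bar f)=\sum_{i<t}\big(X_i^2+2X_ib_i-2X_i\xi_i\big).$$

The history up to $z_h^i$ determines $\tilde g_i$ and $X_i$. Given that history, $\xi_i$ is centered and lies in an interval of length $H$. By Hoeffding's lemma, $\exp\big(H^{-2}\sum_{i<t}(X_i\xi_i-X_i^2/8)\big)$ is a supermartingale. Ville's inequality and a union bound show that, with probability at least $1-\delta/2$,
$$\sum_{i<t}X_i\xi_i\le\frac18\sum_{i<t}X_i^2+H^2\iota\qquad\text{for all }t,h,p,\bar f.$$
We work on this event. Since $2|X_ib_i|\le X_i^2/4+4\eta^2$, for $t\le T$ we have
$$S_h^t(p,\bar f^\sharp,\bar f)\ge\frac12\sum_{i<t}X_i^2-\beta.\tag{4}$$

**Optimism.** Define $f^\circ_{H+1}=0$ and $f_h^\circ=(f_{h+1}^\circ)^\sharp$. The statistic $S_h^t$ is antisymmetric in $p$ and $q$, so (4) implies $f^\circ\in\mathcal B^t$ for every $t$. The Bellman operator is nonexpansive, so $\|f_1^\circ-Q_1^*\|_\infty\le H\eta$.

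Let $e_h^t$ be the discrepancy of $f_h^t$ and $(f_{h+1}^t)^\sharp$. Since $f^t\in\mathcal B^t$, (4) gives
$$\sum_{i<t}e_h^t(z_h^i)^2\le4\beta.\tag{5}$$
By optimism, and by telescoping along the greedy policy,
$$\begin{aligned}V_1^*(s_1^t,g^t)-V_1^{\pi^t}(s_1^t,g^t)&\le H\eta+\sum_h\mathbb E_{\pi^t}\big[(f_h^t-\mathcal T_hf_{h+1}^t)(z_h,g^t)\big]\\&\le2H\eta+\sum_h\mathbb E_{\pi^t}\big[e_h^t(z_h)\big].\end{aligned}$$
Each $\sum_he_h^t(z_h^t)$ lies in $[0,H^2]$. By the Azuma–Hoeffding inequality, outside a further event of probability $\delta/2$,
$$\mathrm{Reg}(T)\le2H\eta T+H^2\sqrt{T\iota}+\sum_h\sum_te_h^t(z_h^t).\tag{6}$$

**Summing the discrepancies.** Fix $h$ and apply Lemma C.1 to $z_h^1,\dots,z_h^T$ with $\rho=1/(LT)$. Fewer than $d_\rho$ indices have $j_t=0$, and each contributes at most $H$. The $n$-th smallest positive $j_t$ is at least $n/d_\rho$, so $\sum_{t:j_t\ge1}j_t^{-1/2}\le2\sqrt{d_\rho T}$. Together with (5), this gives
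$$\sum_te_h^t(z_h^t)\le Hd_\rho+1+4\kappa d_\rho\sqrt{\beta T}.$$
Substitute this into (6), and use $\sqrt{\beta T}\le2\epsilon_0T+2+H\sqrt{2T\iota}$ and $d_\rho\le Cd\log(2dLT)$. This proves Theorem 5.4. ∎

**Neural classes.** In an admissible network, every input to a readout has absolute value at most $5$. Suppose that the parameters of two admissible networks differ by at most $\tau$ in each coordinate. Induction over the layers shows that their outputs differ by at most $\tau(CBP)^{D+1}$.

Partition $[-B,B]^P$ into cubes of side $T^{-1}(CBP)^{-D-1}$, and keep one member of the class from each occupied cube. This gives a $(1/T)$-net with $\log\mathcal N\le CPD\log(2BPT)$. Corollary 5.5 now follows from Lemma 5.2 and Theorem 5.4. ∎
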